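# FedAvg Converges Linearly on Multi-Layer Networks of Minimal Size, at a Rate Independent of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg) is known to train a multi-layer network to small loss when one layer has at least $N$ neurons, where $N$ is the number of samples. We remove the wide layer and make the rate independent of the data. Consider any distinct inputs (with a constant coordinate appended) and any labels in $\mathbb R^{d'}$. We show that every network of depth $L\ge5$ and width $n\ge5d'+2$ with $Ln^2\ge1600Nd'$ has an initialization from which FedAvg reduces the expected loss by a factor $\epsilon$ in $(4K+2N/(mr))\log(1/\epsilon)$ rounds. Here $K$ equally sized clients each take $r$ local steps with batch size $m$. The initialization uses one scalar per input and a bound on the labels. Neither it nor the step size depends on $\epsilon$ or $r$. The size is optimal up to a constant factor, and seven layers suffice to bring that factor arbitrarily close to one. The number of rounds has optimal order in the linearized regime. We also obtain linear convergence at minimal size from random initializations that depend on the data through a single scale factor.

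## 1 Introduction

In Federated Learning (FL), clients train a shared model on data that they keep locally. The standard method, FedAvg (McMahan et al., 2017), alternates local stochastic gradient steps with averaging. Heterogeneous data can bias this procedure, but Song et al. (2023) proved that overparameterization removes the difficulty. Their theorem gives linear convergence to any prescribed accuracy $\epsilon$ for pyramidal networks whose first layer has width at least $N$.

That guarantee has four costs. Every client must store and transmit the wide layer. The rate depends on the conditioning of a feature matrix. The initial weights grow like $1/\epsilon$, and the bound for stochastic gradients covers a finite horizon. Finally, the step size is $O(2^{-r})$, so the guarantee deteriorates as the number $r$ of local steps grows.

We therefore ask how small the network can be, and how many rounds FedAvg then needs. Our contributions are as follows.

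- **A data-independent rate for every shape.** A network with $O(Nd')$ hidden weights can be initialized so that $(4K+2N/(mr))\log(1/\epsilon)$ rounds suffice, simultaneously for all $\epsilon$ and $r$ (Theorem 1). For scalar labels, depth $5$ with width $O(\sqrt N)$ works, as does width $7$ with depth $O(N)$.
- **The sharp size.** The same order of rounds is achieved with barely more than $Nd'+2d$ parameters in total, where $d$ is the input dimension (Theorem 2). With fewer than $Nd'$ parameters, almost no label vector can be fitted.
- **Random initializations.** Linear convergence at minimal size also holds when only one scale factor is adapted to the data (Theorem 3). The same theorem removes the dependence on $\epsilon$ and $r$ in the setting of Song et al.
- **Stability along every sample path.** The iterates converge for every sequence of mini-batches and participating clients. Our bounds in expectation therefore hold at all times and exclude no failure event.

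**Related Work: Federated Learning.** Earlier analyses of FedAvg on neural networks require widths that are high powers of $N$ (Huang et al., 2021; Deng and Mahdavi, 2021), and Jian and Liu (2025) study the limit of large width. For convex interpolating problems, long local training is analyzed by Zhang and Li (2019) and Qin et al. (2022), and minimax rates by Novoselov et al. (2026). These convex results do not cover the losses considered here.

**Overparameterized Neural Networks.** The width-$N$ theory originates with Nguyen and Mondelli (2020), who ask whether depth can replace the width of the first layer. Theorems 1 and 3(a) answer this positively for suitably scaled initializations. The closest optimization result in terms of size is that of Bombari et al. (2022). It treats centralized gradient descent on i.i.d. inputs with Lipschitz concentration, and needs more than $N\log^8N$ weights. We require neither a distributional assumption nor logarithmic factors. Appendix A credits the techniques that we build on.

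## 2 Problem Setup

There are $N$ samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R^{d'}$. Client $k\in[K]$ holds the samples indexed by $I_k$, where $I_1,\dots,I_K$ partition $[N]$. Put $N_k=|I_k|$ and $N_{\min}=\min_kN_k$.

The network has widths $n_0=d,n_1,\dots,n_L=d'$ and weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$. With the inputs as the rows of $X$, it computes
$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad(1\le l<L),\qquad F_L=F_{L-1}W_L .$$
All $D=\sum_ln_{l-1}n_l$ weights are trained, and we collect them in $\theta$. Let $f(\theta),y\in\mathbb R^{Nd'}$ be the stacked outputs and labels. The loss is
$$\Phi(\theta)=\frac1{2N}\|f(\theta)-y\|^2 .$$

Unmarked norms are Euclidean or spectral. For $S\subseteq[N]$, we write $e_S$ and $H_S$ for the subvector and principal submatrix belonging to the samples in $S$. The corresponding coordinate projection is $P_S$.

## 3 The FedAvg Algorithm

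**Algorithm 1 (FedAvg-SGD).** Set $\bar\theta^0=\theta^0$. In round $t=0,1,\dots$:

1. Client $k$ starts from $\bar\theta^t$ and performs $r$ updates
$$\theta\leftarrow\theta-\frac\eta m\,Df(\theta)^\top P_S\,(f(\theta)-y),$$
each with a new mini-batch $S\subseteq I_k$ of size $m\le N_{\min}$. Call the result $\theta_k$.
2. The server sets $\bar\theta^{t+1}=\sum_k\pi_k^t\theta_k$, where $\pi^t$ is a probability vector.

**Assumption 1.** *Each mini-batch is uniform among the $m$-subsets of its client's samples, and $\mathbb E\pi^t_k=N_k/N$. All mini-batches and all vectors $\pi^t$ are independent.*

Full participation is the case $\pi_k^t=N_k/N$, and random weights model client sampling. We aim for the following guarantee.

**Definition 1.** *An initialization $\theta^0$ is $(B,\kappa)$-convergent if there is $\eta_0>0$ with the following property. Take any $y$ with $\|y\|\le B$, any partition, any $m$ and $r$, and any step size $\eta=hm\eta_0$ with $h\in(0,1]$. Then:*

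*(i) for every realization of the mini-batches and weights, all iterates stay in a bounded set and $\bar\theta^t$ converges;*

*(ii) under Assumption 1, for every $t\ge0$,*
$$\mathbb E\,\Phi(\bar\theta^t)\le\kappa\Big(1-\frac1{\kappa T}\Big)^t\Phi(\theta^0),\qquad T:=\frac{4N}{N_{\min}}+\frac{2N}{hmr}. \tag{1}$$

By Fatou's lemma, the limit in (i) then has zero loss almost surely.

## 4 Convergence Analysis

**Assumption 2.** *The inputs are pairwise distinct, and the last coordinate of each equals $1$.*

**Assumption 3.** *The activation $\sigma$ is real analytic, $\sigma(0)=0\ne\sigma'(0)$, and the limits $\gamma_\pm=\lim_{z\to\pm\infty}\sigma'(z)$ are finite and satisfy $\gamma_+>\gamma_-\ge0$.*

**Remark 1.** The constant coordinate amounts to a bias in the first layer and can always be appended. Assumption 3 covers the smoothed leaky ReLU of Nguyen and Mondelli (2020), GELU, SiLU, and softplus shifted to vanish at zero. For Theorems 1 and 2, continuous differentiability can replace analyticity.

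The argument has four steps. All proofs are in Appendix B.

**[Step 1]** We build a norm that every linearized local step decreases in proportion to the length of that step.

**[Step 2]** This norm absorbs the nonlinear errors and confines every trajectory, however large $r$ is.

**[Step 3]** We compute the contraction of a linearized round and transfer it to the network.

**[Step 4]** We initialize small networks so that they are close to a well-conditioned linear model.

**Definition 2.** *An initialization $\theta^0$ is $(J,R,\delta)$-linear if, for some gain $s>0$, the map $g(v)=f(\theta^0+v/s)$ satisfies $\|g(0)\|\le\delta$, and $\|Dg(v)-J\|\le\delta$ whenever $\|v\|\le R$.*

In Steps 1–3, $f$ is any $C^1$ map and $J$ has full row rank. Replacing $s$ by $s\|J\|$ changes $R$ and $\delta$ by fixed factors, so we may assume $\|J\|=1$. Put $H=JJ^\top$ and let $\kappa$ be its condition number, so that $\kappa^{-1}I\preceq H\preceq I$.

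Take $\eta_0=s^{-2}$ and write $e=g(v)-y$ for the residual. A local step becomes
$$v^+=v-h\,Dg(v)^\top P_Se .$$
We call $a=h\|e_S\|$ the *size* of the step. If $g$ were linear, the step would multiply $e$ by $T_S^h:=I-hHP_S$.

**Lemma 1.** *There are a constant $\Gamma=\Gamma(N,\kappa)$ and a norm with $\|e\|\le\|e\|_*\le\Gamma\|e\|$ such that, for all $S\subseteq[N]$ and $h\in(0,1]$,*
$$\|T_S^he\|_*\le\|e\|_*-h\|e_S\|. \tag{2}$$

A quadratic energy guarantees a decrease only of order $h\|e_S\|^2$. Nonlinear errors can exceed this when the sampled residuals are small compared with the others. The decrease in (2) has the same order as those errors.

For Step 2, write $|e|^2=e^\top H^{-1}e$. Let $\bar e$ and $\bar e^+$ be the server's residuals before and after a round. Let $\hat e_k$ be obtained from $\bar e$ by applying the matrices $T_S^h$ for client $k$'s mini-batches in that round.

**Lemma 2.** *Let $\theta^0$ be $(J,R,\delta)$-linear with $R\ge8\Gamma(B+1)$ and $\delta\le1/(14\Gamma)$, and let $\|y\|\le B$. Then Definition 1(i) holds, and every round satisfies*
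$$\Big|\bar e^+-\sum_k\pi_k\hat e_k\Big|\le14\sqrt\kappa\,\Gamma\delta\min\{1,hr\}\,|\bar e|. \tag{3}$$

Step 3 combines this with an estimate for the linearized round.

**Lemma 3.** *Under Assumption 1, conditionally on the earlier rounds,*
$$\mathbb E\Big|\sum_k\pi_k\hat e_k\Big|^2\le\Big(1-\frac2{\kappa T}\Big)|\bar e|^2 .$$

**Proposition 1.** *If $R\ge8\Gamma(B+1)$ and $\delta\le(168N\kappa^{3/2}\Gamma)^{-1}$, then every $(J,R,\delta)$-linear initialization is $(B,\kappa)$-convergent.*

**Initialization Strategy.** For Step 4, we sort the inputs along one linear projection and divide them into groups. One set of neurons identifies the group of an input, and another identifies its position in the group. Each output coordinate of each sample then responds to its own weight between these two sets. Rescaling the neurons makes these weights dominate the Jacobian, so that $H=I$. The initial output is nearly zero, and all fitting of labels is done by FedAvg. Appendix B.2 gives the details.

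We can now state the main result.

**Theorem 1.** *Let Assumptions 2 and 3 hold. Let $L\ge5$, let all hidden layers have width $n\ge5d'+2$, and suppose that*
$$\Big\lfloor\frac{L-1}4\Big\rfloor\Big\lfloor\frac{n-d'-2}4\Big\rfloor\Big\lfloor\frac{n-d'-2}{4d'}\Big\rfloor\ge N, \tag{4}$$
*which holds whenever $Ln^2\ge1600Nd'$. Then for every $B$ there is a $(B,1)$-convergent initialization. In particular, for equally sized clients and $h=1$, under Assumption 1,*
$$\mathbb E\,\Phi(\bar\theta^t)\le\Big(1-\frac1{4K+2N/(mr)}\Big)^t\Phi(\theta^0)\qquad\text{for all }t\ge0,\ r\ge1 .$$

**Remark 2.** Local steps give a linear speedup up to one local epoch, $mr=N/K$. From then on, $6K\log(1/\epsilon)$ rounds reduce the expected loss by a factor $\epsilon$, regardless of $N$, the depth and the geometry of the inputs. To initialize, the server needs $B$ and one projection of each input. The strategy of Song et al. collects all first-layer features.

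The constant in the size can be brought down to one while the rate remains independent of the data.

**Theorem 2.** *Let Assumption 3 hold and let $b\ge1$ be an integer. There is $\kappa_b$, depending only on $b$ and $\gamma_\pm$, such that the following holds once $N/d'$ exceeds a threshold depending only on $b$. There is an architecture with $L=7$ and*
$$D\le2d+(1+15/b)\,Nd'$$
*that has a $(B,\kappa_b)$-convergent initialization for every $B$ and all inputs satisfying Assumption 2.*

If a data-dependent $\kappa$ is acceptable, the projections are not needed.

**Theorem 3.** *Fix the inputs, and consider any of the following choices of weights.*

*(a) Mirrored Gaussian weights. Assumptions 2 and 3 hold, and $n,L$ are as in Theorem 1. The network has width $2n$ and consists of two copies of a width-$n$ network with i.i.d. standard Gaussian weights. The copies have opposite output weights, and the weights between them start at zero.*

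*(b) Five layers. Assumption 3 holds, the inputs are distinct and nonzero, and $d'\le N$. The weights are drawn as in Lemma 7, independently of the data, for an architecture with*
$$D=d+Nd'\big(1+O((d'/N)^{1/3})\big).$$

*(c) One wide layer. The activation is $C^1$ with $\sigma(0)=0\ne\sigma'(0)$. We have $L\ge3$ and $n_l\ge d'$ for $l\ge2$, and $F_1$ has rank $N$. We take $W_2=0$ and let $W_3,\dots,W_L$ be rectangular identity matrices.*

*In each case there is, almost surely, a finite $\kappa$ with the following property. For every $B$, multiplying $W_L$ by any sufficiently large $\zeta$ gives a $(B,\kappa)$-convergent initialization. In case (c), $\kappa$ is the condition number of $F_1F_1^\top$.*

Case (c) contains the setting of Song et al., whose initialization also requires $F_1$ to have rank $N$.

Finally, we give the matching lower bounds.

**Proposition 2.** *(a) If $\sigma$ is $C^1$ and $D<Nd'$, then for almost every $y$ no parameter has zero loss.*

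*(b) Let $N_k=N/K$, let Assumption 1 hold, and let $J$ be any matrix of full row rank. Suppose that the linearized local steps are stable, meaning $h\|H_S\|\le2$ for every mini-batch $S$. Then there is a unit vector $y$ such that, along any sequence of $(J,R,\delta)$-linear initializations with $R\to\infty$, $\delta\to0$ and $\eta=hm/s^2$,*
$$\liminf\frac{\mathbb E\,\Phi(\bar\theta^t)}{\Phi(\theta^0)}\ge\Big(1-2\min\Big\{\frac1K,\frac{mr}N\Big\}\Big)_+^{2t}\qquad\text{for every }t\ge1 .$$

**Remark 3.** Part (a) applies to every algorithm. When $\max\{K,N/(mr)\}\ge4$, part (b) matches Theorem 1 up to an absolute constant. It concerns FedAvg in the linearized regime and does not rule out faster methods of other kinds.

**Remark 4.** Like Song et al., we use large initial weights and a correspondingly small step size. The required scale depends on $B$ and on the inputs, and we do not bound it. Our results concern training in exact arithmetic. They make no claim about generalization or about initialization at the standard scale.

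## Appendix

## A Related Work

Scaling a model with zero initial output is the lazy-training mechanism of Chizat et al. (2019). Bombari et al. (2022) combine it with mirrored weights, and Lemma 6 is an instance of the same idea. The effect of neuron-wise rescaling on gradient descent is discussed by Neyshabur et al. (2015).

Dividing samples into groups to memorize them goes back to Baum (1988). Huang (2003) and Yun et al. (2019) obtain interpolating networks of width $O(\sqrt N)$ in this way, and the latter also trade depth for width. Those constructions write the labels into the weights. We use the grouping to prescribe the Jacobian instead.

Madden (2024) proves interpolation of generic data with $\Theta(\sqrt{Nd'})$ neurons through the rank of a row-wise Kronecker product, and also uses a one-neuron first layer. Lemma 7 follows this outline, with a different rank argument that covers all distinct nonzero inputs.

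Güntürk and Thao (2019) prove that unrestricted products of relaxed projections have trajectories of finite length. The first half of the proof of Lemma 1 is an analogue of their result for mini-batch steps. Defining a norm by a supremum over matrix products is a device of Rota and Strang (1960).

## B Proof of Main Result

### B.1 Proof of Lemmas

For $U\subseteq[N]$, put $V_U(e)=e_U^\top H_U^{-1}e_U$. Then $\|e_U\|^2\le V_U(e)\le\kappa\|e_U\|^2$ and $V_{[N]}(e)=|e|^2$. If $S\subseteq U$ and $h\le1$, expanding the square gives
$$V_U(T_S^he)=V_U(e)-2h\|e_S\|^2+h^2e_S^\top H_Se_S\le V_U(e)-h\|e_S\|^2. \tag{5}$$

**Proof of Lemma 1.** Consider a finite sequence $e^{j+1}=T^1_{S_j}e^j$ with nonempty sets $S_j$, and put $a_j=\|e^j_{S_j}\|$. We claim that
$$\sum_ja_j\le C_u\Big(\sum_ja_j^2\Big)^{1/2}\quad\text{whenever }\Big|\bigcup_jS_j\Big|\le u, \tag{6}$$
where $C_u$ depends only on $u$, $N$ and $\kappa$. We use induction on $u$, starting from $C_0=0$.

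Let $U=\bigcup_jS_j$. Cut the sequence into consecutive blocks, closing a block as soon as its sets cover $U$. Only the last block can fail to cover $U$. Let $\ell_\nu$ and $b_\nu^2$ be the sums of $a_j$ and of $a_j^2$ over block $\nu$. Without its final step, a block covers fewer than $u$ samples. Hence $\ell_\nu\le(C_{u-1}+1)b_\nu$.

Suppose that block $\nu$ covers $U$ and starts at $e$. Each $i\in U$ belongs to some $S_j$ in the block. Since $\|H\|\le1$,
$$\|e_{\{i\}}\|\le a_j+\|e^j-e\|\le2\ell_\nu .$$
Telescoping (5) over the rest of the sequence gives
$$R_\nu:=\sum_{\nu'\ge\nu}b_{\nu'}^2\le V_U(e)\le Mb_\nu^2,\qquad M:=4N\kappa(C_{u-1}+1)^2 .$$
Thus $R_{\nu+1}\le(1-1/M)R_\nu$. Consequently $\sum_\nu b_\nu\le\sum_\nu\sqrt{R_\nu}\le2M\sqrt{R_1}$. This proves (6) with $C_u=2M(C_{u-1}+1)$.

Define $\|e\|_*$ as the supremum of $\sum_ja_j$ over all finite sequences starting at $e$. By (5) and (6), it is at most $\Gamma\|e\|$ with $\Gamma=C_N\sqrt\kappa$. The one-term sequence $S_1=[N]$ shows that it is at least $\|e\|$. It is a supremum of seminorms, and therefore a norm.

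Prepending $S$ to an arbitrary sequence proves (2) for $h=1$. The general case follows from $T_S^h=(1-h)I+hT_S^1$ and the triangle inequality. ∎

**Proof of Lemma 2.** First consider steps whose endpoints lie in the ball $\|v\|\le R$. A local step of size $a$ moves $v$ by at most $2a$. If $\bar D$ is the average of $Dg$ along the step, then $e^+=e-h\bar D\,Dg(v)^\top P_Se$. Since $\|\bar D\,Dg(v)^\top-H\|\le3\delta$, Lemma 1 gives
$$\|e^+-T_S^he\|\le3\delta a,\qquad\|e^+\|_*\le\|e\|_*-(1-3\Gamma\delta)a. \tag{7}$$

Let $\ell_k$ be the total size of client $k$'s steps in a round, and put $\ell=\sum_k\pi_k\ell_k$. Let $v_k$ and $e_k$ be that client's final point and residual. Then $\|v_k-\bar v\|\le2\ell_k$ and $\|\bar v^+-\bar v\|\le2\ell$. The map $v\mapsto g(v)-Jv$ is $\delta$-Lipschitz on the ball, so
$$\Big\|\bar e^+-\sum_k\pi_ke_k\Big\|\le\delta\|\bar v^+-\bar v\|+\delta\sum_k\pi_k\|v_k-\bar v\|\le4\delta\ell. \tag{8}$$
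Combining (7), (8) and the convexity of the norm yields
$$\|\bar e^+\|_*\le\|\bar e\|_*-(1-7\Gamma\delta)\ell\le\|\bar e\|_*-\ell/2. \tag{9}$$

We now check by induction that no iterate leaves the ball. Put $E_0=\|\bar e^0\|_*\le\Gamma(B+1)$. By (9), the values of $\ell$ over all completed rounds sum to at most $2E_0$. Hence $\|\bar v\|\le4E_0$.

Suppose a client currently has residual $e$. By (7), its earlier steps in this round have total size at most $2(\|\bar e\|_*-\|e\|_*)$. Its next step has size at most $h\|e\|_*$. The new total is therefore at most $2\|\bar e\|_*\le2E_0$. The bound $\|v^+-v\|\le2a$ requires only that $v$ lie in the ball, so $\|v^+\|\le8E_0\le R$. Averaging also preserves the ball, which completes the induction.

The values of $\ell$ are summable over all rounds, so the server iterates converge. This proves Definition 1(i).

Each step has size at most $h\|\bar e\|_*$, so
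$$\ell\le\min\{2,hr\}\|\bar e\|_*\le2\Gamma\min\{1,hr\}|\bar e|.$$
By (5), each $T_S^h$ is nonexpansive in $|\cdot|$. Summing the errors in (7) and (8) therefore bounds the left side of (3) by $7\sqrt\kappa\,\delta\ell$. This gives (3). ∎

**Proof of Lemma 3.** Fix $k$ and put $\tau=hm/N_k\le1$. Let $e^0=\bar e,e^1,\dots,e^r=\hat e_k$ be the linearized iterates. Independence of the mini-batches gives $\mathbb Ee^j_{I_k}=(I-\tau H_{I_k})^j\bar e_{I_k}$. By (5) and Jensen's inequality,
$$|\bar e|^2-\mathbb E|\hat e_k|^2\ge\tau\sum_{j<r}\mathbb E\|e^j_{I_k}\|^2\ge\tau\sum_{j<r}(1-\tau)^{2j}\|\bar e_{I_k}\|^2\ge\frac{r\tau}{1+2r\tau}\|\bar e_{I_k}\|^2 .$$
The last step sums the geometric series and uses $(1-\tau)^{2r}\le(1+2r\tau)^{-1}$.

We have $\frac{N_k}N\cdot\frac{r\tau}{1+2r\tau}\ge\frac2T$. Convexity and the independence of $\pi$ now give
$$\mathbb E\Big|\sum_k\pi_k\hat e_k\Big|^2\le\sum_k\frac{N_k}N\,\mathbb E|\hat e_k|^2\le|\bar e|^2-\frac2T\|\bar e\|^2 .$$
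Finally, $\|\bar e\|^2\ge|\bar e|^2/\kappa$. ∎

**Proof of Proposition 1.** Lemma 2 gives part (i) of Definition 1. Put $\rho=1/(\kappa T)\le1/4$. Since $T\min\{1,hr\}\le6N$, the right side of (3) is at most $\rho|\bar e|/2$. Conditionally on the past, Lemma 3 and Minkowski's inequality give
$$\big(\mathbb E|\bar e^+|^2\big)^{1/2}\le\big(\sqrt{1-2\rho}+\rho/2\big)|\bar e|\le\sqrt{1-\rho}\,|\bar e| .$$
Iterating and using $\|e\|^2\le|e|^2\le\kappa\|e\|^2$ proves (1). ∎

### B.2 Initialization Strategy

We first work with the limiting activation
$$\sigma_\infty(z)=\gamma_-z+(\gamma_+-\gamma_-)z_+ .$$
Write $f_\infty(\omega)$ for the output of the network with this activation and weights $\omega$.

Designate two disjoint sets of hidden units as *address units* and *read units*, with no address unit in the last hidden layer. An edge from an address unit to a read unit is a *memory edge*. Let $\Pi$ be the projection onto the weights of these edges. Given weights $\omega^0$, call an edge *live* if it is a memory edge or has nonzero weight in $\omega^0$.

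**Lemma 4.** *Suppose that the following hold whenever $\|v\|\le R$.*

*(i) $f_\infty(\omega^0+\Pi v)=Jv$.*

*(ii) At the weights $\omega^0+\Pi v$, every read unit has nonzero preactivation at every input. So does every hidden unit reachable from a read unit along live edges.*

*Then for every $\delta>0$, the network with activation $\sigma$ has a $(J,R,\delta)$-linear initialization.*

*Proof.* Let $\zeta\ge1$. Give each unit $u$ a scale $\lambda_u$, equal to $\zeta^4$ for address units, $\zeta$ for read units, $\zeta^2$ for other hidden units, and $1$ for inputs and outputs. Parametrize the weight of the edge $u\to u'$ as $\omega_{uu'}\lambda_{u'}/\lambda_u$. The resulting output $f_\zeta(\omega)$ equals that of a network with weights $\omega$ in which unit $u$ has activation $\sigma(\lambda_uz)/\lambda_u$.

As $\zeta\to\infty$, these activations converge locally uniformly to $\sigma_\infty$. Their derivatives are uniformly bounded, and converge uniformly to $\sigma_\infty'$ outside any neighborhood of zero.

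Let $\theta^0$ correspond to $\omega^0$, and take the gain $s=\zeta^3$. Then $g(v)=f_\zeta(\omega^0+E_\zeta v)$, where $E_\zeta$ is diagonal with entries $\lambda_u/(\lambda_{u'}\zeta^3)$. These entries equal $1$ on memory edges and are at most $1/\zeta$ on all other edges.

Hence all preactivations and outputs converge, uniformly on $\|v\|\le R$, to those of the limiting network at $\omega^0+\Pi v$. In particular, $g(0)\to0$. The derivative $Df_\zeta$ is bounded on bounded sets, uniformly in $\zeta$. The non-memory columns of $Dg$ therefore tend to zero, and by (i) the same columns of $J$ vanish.

By the chain rule, the derivative for a memory edge is the output of its address unit times a sum over paths from its read unit to an output. Each path contributes a product of weights and slopes. A path containing an edge that is not live contributes $O(1/\zeta)$. On all other paths, (ii) and compactness keep the preactivations away from zero, so the slopes converge uniformly. The limit is the chain-rule expression for the derivative of $v\mapsto f_\infty(\omega^0+\Pi v)$, which is $J$ by (i). ∎

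We use two elementary devices in the limiting network.

*Piecewise linear functions.* A compactly supported, continuous, piecewise linear function with breakpoints $\xi_j$ has the form $\sum_jc_j(z-\xi_j)_+$, where $\sum_jc_j(z-\xi_j)\equiv0$. It therefore equals $\sum_jc_j\sigma_\infty(z-\xi_j)/(\gamma_+-\gamma_-)$.

*Carrying a quantity.* By Assumption 2, one unit per layer can hold a positive constant. A unit then *carries* a bounded quantity if its preactivation is that quantity plus a constant large enough to make the sum positive. The next layer recovers the quantity linearly. We choose these constants to work for all inputs and all $\|v\|\le R$.

**Lemma 5.** *(a) In the setting of Theorem 1, there is $J$ with $JJ^\top=I$ such that, for every $R$, some $\omega^0$ satisfies the hypotheses of Lemma 4.*

*(b) The same holds for an architecture as in Theorem 2, except that $JJ^\top$ is positive definite with condition number at most $\kappa_b$.*

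*Proof.* (a) By Assumption 2, there is a linear function $\phi$ with $\phi(x_i)\ge1$ and $|\phi(x_i)-\phi(x_j)|\ge1$ for $i\ne j$. Call the three factors in (4) $M$, $P$ and $Q$. Sort the inputs by $\phi$ and cut them into $MP$ consecutive, possibly empty, groups of size at most $Q$. We build $M$ consecutive modules of four layers and assign $P$ groups to each.

Every hidden layer reserves $d'+2$ units for the constant, for $\phi$, and for $d'$ running sums. The sums start at zero, and the output layer returns them. All unused weights are zero.

Consider one module, with groups indexed by $p\in[P]$. Let $\alpha_p\ge0$ be a trapezoidal function of $\phi$ that equals $1$ on group $p$ and $0$ at all other inputs. Let $\phi_{pq}$ be the value of $\phi$ at the $q$th member of group $p$, or $0$ if there is no such member.

Put $A=R+1$. Let $\psi$ be the continuous piecewise linear function with breakpoints $\pm A,\pm2A$ such that $\psi(z)=z$ for $|z|\le A$ and $\psi(z)=0$ for $|z|\ge2A$. The four layers contain:

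1. $4P$ units, one for each breakpoint of each $\alpha_p$;
2. $P$ address units with preactivations $\alpha_p/\gamma_+$, and hence outputs $\alpha_p$;
3. $d'Q$ read units, indexed by $(q,c)\in[Q]\times[d']$, which carry
$$z_{q,c}=4A\Big(\phi-\sum_p\phi_{pq}\alpha_p\Big); \tag{10}$$
4. $4d'Q$ units with preactivations $z_{q,c}\pm A$ and $z_{q,c}\pm2A$.

The next layer adds $\sum_q\psi(z_{q,c})$ to the $c$th running sum. By the definitions of $M$, $P$ and $Q$, the construction fits in the network.

At $x_i$, the value (10) is zero if $x_i$ is the $q$th member of one of this module's groups. Otherwise its absolute value is at least $4A$. Adding $\Pi v$ to the weights changes $z_{q,c}$ by $\sum_pv_{p,(q,c)}\alpha_p$, whose absolute value is at most $R<A$. Thus $|z_{q,c}|<A$ in the first case and $|z_{q,c}|>3A$ in the second.

It follows that the $c$th network output at the $q$th member of group $p$ is exactly $v_{p,(q,c)}$. Distinct output entries use distinct memory edges, so (i) holds with $JJ^\top=I$. This $J$ does not depend on $R$.

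The units covered by (ii) are the read units, the units in item 4, and the running sums. The first and last have positive preactivations. Those in item 4 have nonzero preactivations by the bounds just given.

(b) Put $C=b^2$. The functions $a\mapsto\sigma_\infty(a-\xi)$, for $\xi\in\mathbb R$, span all functions on $[C]$, because their span contains every hat function. Choose $\xi_1,\dots,\xi_C$ so that the matrix $G_{aa'}=\sigma_\infty(a-\xi_{a'})$ is invertible. Let $\kappa_b$ be the condition number of $GG^\top$. Set
$$Q=\big\lceil\sqrt{N/(bd')}\,\big\rceil,\qquad P_0=\lceil d'Q/b\rceil,\qquad P=CP_0 .$$
Then $PQ\ge N$, so one module suffices. Index its groups by $(j,a)\in[P_0]\times[C]$. Use the hidden widths
$$2,\quad4P+2,\quad2P_0+2,\quad P+2,\quad d'Q+2,\quad4d'Q .$$

The first five layers hold the constant and $\phi$. Layer 2 contains the breakpoint units. Layer 3 carries $\sum_a\alpha_{j,a}$ and $\sum_aa\,\alpha_{j,a}$ for each $j$. In layer 4, the address unit $(j,a')$ has preactivation $\sum_a(a-\xi_{a'})\alpha_{j,a}$. On the data, its output is $\sum_aG_{aa'}\alpha_{j,a}$.

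Since $G$ is invertible, layer 5 can still carry (10). Layer 6 and the output are as in (a), now with $A=\|G\|R+1$.

The argument for (a) again gives (i) and (ii). The $c$th output at the $q$th member of group $(j,a)$ is now $\sum_{a'}G_{aa'}v_{(j,a'),(q,c)}$. After a permutation, $JJ^\top$ is therefore block diagonal, and its blocks are principal submatrices of $GG^\top$. Its condition number is at most $\kappa_b$.

For fixed $b$ and $N/d'\to\infty$, we have $Pd'Q\sim Nd'$ and $PP_0\sim(d'Q)^2\sim Nd'/b$. Hence
$$D=2d+Pd'Q+10PP_0+4(d'Q)^2+o(Nd')=2d+\big(1+14/b+o(1)\big)Nd' .\qquad∎$$

The next two lemmas are used for Theorem 3.

**Lemma 6.** *Let $\sigma$ be $C^1$ and let $f(\theta^\circ)=0$. Let $J$ be $Df(\theta^\circ)$ with the columns for $W_L$ replaced by zero. For any $R$ and $\delta>0$, multiplying $W_L$ by any sufficiently large $\zeta$ gives a $(J,R,\delta)$-linear initialization.*

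*Proof.* Write $\theta^\circ=(\theta',W_L)$ and $v=(v',V)$, and take $s=\zeta$. Then
$$g(v)=F_{L-1}(\theta'+v'/\zeta)\,(\zeta W_L+V/\zeta),$$
so $g(0)=0$. Uniformly on bounded sets, the derivative in $V$ tends to zero, and the derivative in $v'$ tends to $DF_{L-1}(\theta')[\cdot]\,W_L$. ∎

**Lemma 7.** *In the setting of Theorem 3(b), put $Q=\lceil(N/d')^{1/3}\rceil$ and $P=\lceil N/Q\rceil+1$. Draw $w\in\mathbb R^d$ and scalars $\omega_p,\beta_q,\beta_q'$ with independent standard Gaussian entries, for $p\in[P]$ and $0\le q\le Q$. Let the four hidden layers consist of:*

1. *one unit $\phi=\sigma(w^\top x)$;*
2. *the units $A_p=\sigma(\omega_p\phi)$;*
3. *the units $u_1=\sigma(A_1)$ and $u_2=\sigma(A_2)$, and units $z_{q,c}$, $c\in[d']$, with zero incoming weights;*
4. *for each $(q,c)$, the pair $\sigma(\chi_q+z_{q,c})$ and $\sigma(\chi_q)$, where $\chi_q=\beta_qu_1+\beta_q'u_2$.*

*Let output $c$ be $\sum_q[\sigma(\chi_q+z_{q,c})-\sigma(\chi_q)]$. Then $f=0$, the Jacobian in $W_3$ has full row rank almost surely, and $D=d+Nd'+O(N^{2/3}d'^{4/3})$.*

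*Proof.* Since $z_{q,c}=0$, the output vanishes. The parameter count is
$$D=d+Pd'Q+O(Pd'+d'^2Q^2)=d+Nd'+O(N^{2/3}d'^{4/3}).$$
Below we repeatedly use that a nonzero analytic function vanishes only on a null set.

*The numbers $\phi_i=\sigma(w^\top x_i)$ are almost surely nonzero and have distinct absolute values.* They are nonzero almost surely because $x_i\ne0$. Suppose that $\sigma(w^\top x_i)\equiv\pm\sigma(w^\top x_j)$ for some $i\ne j$. Scaling $w$ to infinity gives the same identity for $\sigma_\infty$. With the plus sign, its odd part in $w$ forces $x_i=x_j$. With the minus sign, its even part forces $x_i=0$. Both are excluded.

*If $\varphi$ is analytic and not a polynomial, then all square minors of $[\varphi(\omega_p\phi_i)]$ are almost surely nonzero.* A relation $\sum_ic_i\varphi(\omega\phi_i)\equiv0$ gives $\sum_ic_i\phi_i^j=0$ for infinitely many $j$. The term with the largest $|\phi_i|$ among those with $c_i\ne0$ would dominate, so $c=0$. These functions of $\omega$ are thus linearly independent, and each minor is a nonzero analytic function of the $\omega_p$.

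Both $\sigma$ and $\sigma\circ\sigma$ are Lipschitz with unequal asymptotic slopes, so neither is a polynomial. Hence, almost surely, any $P$ or fewer rows of $[A_p(x_i)]$ are independent. Also $u_2(x_i)\ne0$, and the ratios $u_1(x_i)/u_2(x_i)$ are distinct.

The derivative of output $c$ at $x_i$ in the weight from $A_p$ to $z_{q,c}$ is
$$\sigma'(0)\,A_p(x_i)\,\sigma'(\chi_q(x_i)). \tag{11}$$
The other outputs do not depend on this weight. By analyticity, it suffices to find one choice of $\beta,\beta'$ for which the matrix (11), with rows $i$ and columns $(p,q)$, has rank $N$.

Choose thresholds $\xi_0<\dots<\xi_Q$ that avoid the ratios and enclose all of them, with at most $P$ ratios in each interval $(\xi_{q-1},\xi_q)$. Take $\chi_q=\lambda(u_1-\xi_qu_2)$ and let $\lambda\to\infty$. Then $\sigma'(\chi_{q-1})-\sigma'(\chi_q)$ tends to $\pm(\gamma_+-\gamma_-)$ on the samples of the $q$th interval, and to zero on all others.

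The rows of $[A_p(x_i)]$ within one interval are independent. Differences of columns of the limiting matrix therefore span all vectors supported on the samples of that interval. The limiting matrix thus has rank $N$, and so does (11) for large finite $\lambda$. ∎

### B.3 Proof of Theorems 1–3 and Proposition 2

**Theorems 1 and 2.** Lemmas 4 and 5 provide one matrix $J$ for which $(J,R,\delta)$-linear initializations exist for all $R$ and $\delta$. The condition number of $JJ^\top$ is $1$ for Theorem 1 and at most $\kappa_b$ for Theorem 2. Proposition 1 gives both conclusions.

It remains to check the sufficient condition for (4). If $n\ge5d'+2$, then $n-d'-2\ge\max\{4d',4n/7\}$. The three factors in (4) are then at least $L/8$, $n/14$ and $n/(14d')$. Their product is at least $Ln^2/(1568d')$. ∎

**Theorem 3.** In all three cases the initial output is zero. By Lemma 6 and Proposition 1, it suffices to show that the Jacobian in $W_1,\dots,W_{L-1}$ has full row rank.

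For (a), apply Lemmas 4 and 5(a) with $\delta<1$. This gives weights of the width-$n$ network at which the memory columns have full row rank, and these columns do not belong to $W_L$. The Gram determinant of the Jacobian in $W_1,\dots,W_{L-1}$ is thus a nonzero analytic function. It is almost surely nonzero at Gaussian weights. The Jacobian of the mirrored network contains these columns.

Case (b) is Lemma 7.

In case (c), only the derivative in $W_2$ is nonzero, and it equals
$$V\mapsto\sigma'(0)^{L-2}F_1V\begin{bmatrix}I_{d'}\\0\end{bmatrix}.$$
Its Gram matrix is a positive multiple of $F_1F_1^\top\otimes I_{d'}$. ∎

**Proposition 2.** (a) The image of a $C^1$ map from $\mathbb R^D$ to $\mathbb R^{Nd'}$ is a null set when $D<Nd'$.

(b) For fixed $t$ there are finitely many updates, so the iterates $v$ stay in a fixed ball once $R$ is large and $\delta\le1$. The residuals therefore converge, uniformly over realizations, to those of the linearized iteration started at $-y$. After $t$ rounds, the mean of that iteration is $-\mathcal M^ty$, where
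$$\mathcal M=\frac1K\sum_k(I-\tau HP_{I_k})^r,\qquad\tau=\frac{hmK}N .$$
This matrix is self-adjoint for the inner product defined by $H^{-1}$, so its eigenvalues are real.

Averaging over client $k$'s mini-batches gives $\tau J^\top P_{I_k}J=h\,\mathbb E[J^\top P_SJ]\preceq2I$. Hence the eigenvalues $x$ of $\tau H_{I_k}$ lie in $[0,2]$. They sum to at most $2md'$, because every diagonal entry of $hH$ is at most $2$. On $[0,2]$ we have $1-(1-x)^r\le\min\{2,rx\}$. Therefore
$$\operatorname{tr}(I-\mathcal M)\le2d'\min\{N/K,\,mr\}.$$
Since $\mathcal M$ has order $Nd'$, it has an eigenvalue $\nu\ge1-2\min\{1/K,mr/N\}$. Let $y$ be a corresponding unit eigenvector. By Jensen's inequality, the limiting loss ratio is at least $\nu^{2t}$. ∎
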